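\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[font=small]{caption}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\AF}{\mathit{AF}}
\newcommand{\myin}{\mathtt{in}}
\newcommand{\myout}{\mathtt{out}}
\newcommand{\myundec}{\mathtt{undec}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Anonymous and Systematic Aggregation of Argument Labellings:
A Short Impossibility Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who look at the same conflicting arguments may label them differently.
Awad, Booth, Tohm\'e and Rahwan exhibited an argumentation framework on which,
if the number of agents is a multiple of three, no operator defined on all
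tie-free profiles of complete labellings is anonymous, weakly systematic,
supportive and collectively rational. We prove this theorem, together with its
companion for even numbers of agents, by a single symmetry step on three
mutually defeating arguments. Two arguments would not suffice for the tie-free
theorem. We then show by a short count that, on one framework with seven
arguments, the tie-free theorem holds without supportiveness and for every
number of agents from three onwards.
\end{abstract}

\section{Introduction}\label{section:intro}

In Dung's model of argumentation \cite{dung}, a debate is a directed graph whose
vertices are arguments and whose arcs record which argument defeats which. A
position in the debate is a \emph{labelling} \cite{caminada}, which marks each
argument as accepted ($\myin$), rejected ($\myout$) or undecided ($\myundec$).
One graph may admit several coherent positions, so a group of agents needs some
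way of merging them. A small example shows what can go wrong.

\begin{example}[A Warehouse Fire]\label{example:fire}
There are arguments that a fire was started by lightning ($a_1$), by faulty
wiring ($a_2$), and by an arsonist ($a_3$). Each defeats the other two. Three
investigators must write a joint report, and investigator $j$ accepts $a_j$ and
rejects the rest. A procedure that favours no investigator and no argument has to
give all three arguments the same label. It cannot accept them all, since they
conflict. It cannot reject them all, since a rejection must be backed by an
accepted counter-argument. So it leaves them undecided, a verdict for which
nobody voted.
\end{example}

Awad, Booth, Tohm\'e and Rahwan \cite{abtr}, extending \cite{rt}, studied this
kind of aggregation with the postulates of social choice theory. Their
impossibility results culminate in the following one \cite[Theorem~4]{abtr},
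which we call the \emph{tie-free theorem}. There is a framework on which, for any
number of agents divisible by three, no operator satisfies \emph{No-Tie Universal
Domain}, \emph{Weak Systematicity}, \emph{Anonymity}, \emph{Collective
Rationality} and \emph{Supportiveness}. Their proof, the only one known to us,
encodes a discursive dilemma in five arguments and chains equalities between the
outcomes of three profiles. Two further theorems, for even numbers of agents and
with ties allowed, receive separate proofs. Our question is this.

\begin{quote}
\emph{How little is needed, in the framework and in the postulates, to obtain
these impossibilities?}
\end{quote}

The paper makes two contributions. Firstly, we show that
Example~\ref{example:fire} already proves the tie-free theorem as stated. The
proof consists of one equation, relies on no lemma, and uses the fewest arguments
possible. The same equation gives the companion result for even numbers of agents
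\cite[Theorem~3]{abtr}. The underlying idea, that a perfectly symmetric election
cannot have a single winner, is classical \cite{moulin}. What we observe is that
a three-way draw \emph{between} arguments causes no tie \emph{on} any one of them.

Secondly, on one framework with seven arguments, we remove \emph{Supportiveness}
from the tie-free theorem and replace divisibility by the assumption that there
are at least three agents. If ties must be handled, two agents are enough. This
single statement implies Theorems~2, 3 and~4 of \cite{abtr}, which are all of its
impossibility theorems that involve \emph{Collective Rationality}.

Sections~\ref{section:background}, \ref{section:aggregation}
and~\ref{section:postulates} recall the definitions.
Section~\ref{section:impossibility} contains the two proofs, and
Section~\ref{section:limits} shows which ingredients cannot be spared. Related
work is discussed in Section~\ref{section:discussion}.

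\section{Background}\label{section:background}

We need only two notions from abstract argumentation \cite{dung,caminada}.

\begin{definition}[Argumentation framework]
An \emph{argumentation framework} $\AF=\langle\calA,\rightharpoonup\rangle$
consists of a finite set $\calA$ of arguments and a binary relation
$\rightharpoonup$ on it. If $b\rightharpoonup a$, we call $b$ a \emph{defeater}
of $a$.
\end{definition}

\begin{definition}[Complete labelling]
A \emph{labelling} is a map $L:\calA\to\{\myin,\myout,\myundec\}$. It is
\emph{complete} if, for every $a\in\calA$:
\begin{itemize}
\item $L(a)=\myin$ iff $L(b)=\myout$ for every defeater $b$ of $a$;
\item $L(a)=\myout$ iff $L(b)=\myin$ for some defeater $b$ of $a$.
\end{itemize}
\end{definition}

\begin{example}[Rival Arguments]
Let $K_m$ be the framework with arguments $a_1,\ldots,a_m$ in which
$a_j\rightharpoonup a_k$ exactly when $j\neq k$. Let $L^j$ label $a_j$ as $\myin$
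and all other arguments as $\myout$. Each $L^j$ is complete. The framework of
Example~\ref{example:fire} is $K_3$.
\end{example}

\section{Profiles and Aggregation Operators}\label{section:aggregation}

We work in the setting of \cite{abtr}, where a framework and a set of agents
$\{1,\ldots,n\}$, with $n\geq1$, are fixed in advance.

\begin{definition}[Profile]
A \emph{profile} is a tuple $\calL=(L_1,\ldots,L_n)$ of labellings, one for each
agent. It is \emph{tie-free} if, on every argument, some label gets strictly more
votes than each of the other two. A \emph{reordering} of $\calL$ is a profile
obtained by permuting its entries.
\end{definition}

\begin{definition}[Aggregation operator]
An \emph{aggregation operator} is a partial function $F$ from profiles to
labellings. We call $[F(\calL)](a)$ the \emph{collective label} of $a$.
\end{definition}

For instance, the \emph{argument-wise plurality rule} is defined on the tie-free
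profiles and gives every argument its most popular label.

\section{Postulates for Aggregation Operators}\label{section:postulates}

The postulates below are those of \cite{abtr}. Except for the first two, they
concern only profiles on which $F$ is defined.

\medskip
\noindent{\em Group 1: Inputs and outputs}

\begin{quote}
{\bf Universal Domain} $F$ is defined on every profile of complete labellings.

{\bf No-Tie Universal Domain} $F$ is defined on every tie-free profile of
complete labellings.

{\bf Collective Rationality} $F(\calL)$ is always complete.
\end{quote}

\noindent{\em Group 2: Equal treatment}

\begin{quote}
{\bf Anonymity} If $\calL'$ is a reordering of $\calL$, then
$F(\calL')=F(\calL)$.

{\bf Weak Systematicity} For all profiles $\calL,\calL'$ and arguments $a,b$: if
$L_i(a)=L'_i(b)$ for every agent $i$, then $[F(\calL)](a)=[F(\calL')](b)$.
\end{quote}

\noindent{\em Group 3: Respect for the votes}

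\begin{quote}
{\bf Unanimity} $F(L,\ldots,L)=L$.

{\bf Supportiveness} The collective label of each argument is one that some agent
gave to that argument.
\end{quote}

\section{The Impossibility Results}\label{section:impossibility}

Parts (a) and (b) of our first theorem are Theorems~4 and~3 of \cite{abtr},
respectively. Those theorems assert that a suitable framework exists, and we show
that $K_3$ serves for both.

\begin{theorem}\label{thm:triangle}
On the framework $K_3$:
\begin{enumerate}
\item[(a)] if $n$ is divisible by three, no operator satisfies \emph{No-Tie
Universal Domain}, \emph{Weak Systematicity}, \emph{Anonymity}, \emph{Collective
Rationality} and \emph{Supportiveness};
\item[(b)] if $n$ is even, no operator satisfies \emph{Universal Domain},
\emph{Weak Systematicity}, \emph{Anonymity}, \emph{Collective Rationality} and
\emph{Unanimity}.
\end{enumerate}
\end{theorem}

\begin{proof}
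Suppose that $F$ is such an operator.

(a) Let $\calL$ be a profile in which each of $L^1,L^2,L^3$ is submitted by a
third of the agents. It is tie-free, since every argument is rejected by two
thirds of them. Let $\sigma$ be the rotation
$a_1\mapsto a_2\mapsto a_3\mapsto a_1$. The profile
$\calL\circ\sigma=(L_1\circ\sigma,\ldots,L_n\circ\sigma)$ is a reordering of
$\calL$, so $F$ is defined on both, and \emph{Anonymity} followed by \emph{Weak
Systematicity} gives
\begin{equation}\label{eq:symmetry}
F(\calL)\;=\;F(\calL\circ\sigma)\;=\;F(\calL)\circ\sigma .
\end{equation}
Hence $F(\calL)$ is constant. By \emph{Supportiveness} it is $\myin$ everywhere
or $\myout$ everywhere, and neither labelling is complete. Contradiction.

(b) Let each of $L^1,L^2$ be submitted by half of the agents, and let $\sigma$
swap $a_1$ and $a_2$. Equation~\eqref{eq:symmetry} holds as before, so $a_1$ and
$a_2$ share a collective label. As they defeat each other, it is not $\myin$, and
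so $a_3$ is not collectively $\myout$. But $a_3$ gets the same votes as in the
profile $(L^1,\ldots,L^1)$, so it is collectively $\myout$ by \emph{Unanimity}
and \emph{Weak Systematicity}. Contradiction.
\end{proof}

The proof of part (a) uses only a small part of \emph{Weak Systematicity}.

\begin{remark}\label{rem:symmetry}
Theorem~\ref{thm:triangle}(a) remains true if \emph{Weak Systematicity} is
weakened to \emph{Symmetry}: $F(\calL\circ\sigma)=F(\calL)\circ\sigma$ for every
automorphism $\sigma$ of the framework, whenever both sides are defined. In
particular, the collective label of an argument may be allowed to depend on the
votes on other arguments.
\end{remark}

One may ask what the full strength of \emph{Weak Systematicity} buys. It turns
out to make divisibility, \emph{Supportiveness} and \emph{Unanimity} all
unnecessary. Let $\AF^*$ consist of $K_5$, two further arguments $u$ and $v$, and
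the one further defeat $u\rightharpoonup v$. Every complete labelling of $\AF^*$
labels $u$ as $\myin$ and $v$ as $\myout$. We extend each $L^j$ in this way, and
it remains complete.

\begin{theorem}\label{thm:all}
On the framework $\AF^*$, if $n\geq3$, no operator satisfies \emph{No-Tie
Universal Domain}, \emph{Weak Systematicity}, \emph{Anonymity} and
\emph{Collective Rationality}. For $n=2$ the same holds with \emph{Universal
Domain} in place of \emph{No-Tie Universal Domain}.
\end{theorem}

\begin{proof}
Suppose that $F$ is such an operator. We consider only profiles that are made up
of $L^1,\ldots,L^4$ and are covered by the domain postulate. This class is closed
under reordering. The \emph{score} of $a_j$ is the number of agents who accept
it. All other agents reject it, so a tie arises only from a score of $n/2$.

The collective label of $a_j$ is determined by its score, whatever $j$ and the
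profile may be. Indeed, if $a_j$ in $\calL$ and $a_h$ in $\calL'$ have equal
scores, reorder $\calL'$ so that the same agents accept them, and apply
\emph{Anonymity} and \emph{Weak Systematicity}. Say that a score \emph{wins} if
it yields $\myin$. \emph{Collective Rationality} now gives two facts.
\begin{enumerate}
\item[(i)] \emph{A score that occurs twice in some profile does not win}, since
the two arguments defeat each other.
\item[(ii)] \emph{In every profile, one of $a_1,\ldots,a_4$ has a winning score.}
Indeed, all agents reject both $a_5$ and $v$. As $v$ is collectively $\myout$, so
is $a_5$, by \emph{Weak Systematicity}. Thus a defeater of $a_5$ is collectively
$\myin$.
\end{enumerate}

If $n=2k+2$, take a profile with scores $(k,k,1,1,0)$, which is tie-free unless
$n=2$. By (i), neither $k$ nor $1$ wins, contradicting (ii).

If $n=2k+1\geq3$, take profiles with scores $(k,k,1,0,0)$ and $(1,1,n-2,0,0)$,
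which are tie-free because $n$ is odd. By (i), none of $k$, $1$ and $0$ wins, so
the first profile contradicts (ii).
\end{proof}

Theorems~3 and~4 of \cite{abtr} are immediate from Theorem~\ref{thm:all}, since
they assume more. So is Theorem~2 of \cite{abtr}. That theorem concerns even $n$
and combines \emph{Universal Domain}, \emph{Anonymity} and \emph{Collective
Rationality} with \emph{Strong Systematicity}, a postulate that contains
\emph{Weak Systematicity} as a special case.\footnote{The remaining impossibility
result, \cite[Theorem~1]{abtr}, is about breaking a three-way tie between labels
and does not involve \emph{Collective Rationality}. Its proof is already a single
symmetry step, and we do not improve on it.}

\section{What Cannot Be Spared}\label{section:limits}

The proofs above do not depend on this section. We first check that the framework
in Theorem~\ref{thm:triangle}(a) is as small as it can be.

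\begin{proposition}
On any framework with at most two arguments, and for any $n$, some operator
satisfies all five postulates of Theorem~\ref{thm:triangle}(a).
\end{proposition}

\begin{proof}
Take the plurality rule on tie-free profiles of complete labellings. Only
\emph{Collective Rationality} is not immediate from its definition.

If two distinct arguments $a,b$ defeat each other, a complete labelling gives
them $(\myin,\myout)$, $(\myout,\myin)$ or $(\myundec,\myundec)$. Either label
determines the other, so the rule returns the labelling submitted most often,
which is complete.

Otherwise, unless the framework is empty, some argument $a$ has no defeater other
than possibly itself. A complete labelling must make it $\myundec$ if it defeats
itself, and $\myin$ if not. A second argument must then be $\myout$ if it is
defeated by an accepted $a$, $\myin$ if it has no defeater, and $\myundec$ in all
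other cases. So all agents submit the same complete labelling, and the rule
returns it.
\end{proof}

Next we check the hypotheses of Theorem~\ref{thm:all}.

\begin{proposition}
On $\AF^*$, any three of \emph{No-Tie Universal Domain}, \emph{Weak
Systematicity}, \emph{Anonymity} and \emph{Collective Rationality} can be
satisfied together. If $n\leq2$, all four can.
\end{proposition}

\begin{proof}
Consider only profiles of complete labellings. To omit \emph{Collective
Rationality}, use the plurality rule. To omit \emph{Anonymity}, return the first
agent's labelling. To omit \emph{Weak Systematicity}, always return the same
complete labelling. To omit the domain postulate, define $F$ only on unanimous
profiles, by $F(L,\ldots,L)=L$. When $n\leq2$, every tie-free profile is
unanimous, so this last operator satisfies all four postulates.
\end{proof}

\section{Discussion}\label{section:discussion}

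The closest work is that of Awad et al.\ \cite{abtr}, to whom the model, the
postulates and the statements reproved in Theorem~\ref{thm:triangle} are due.
Their proof of the tie-free theorem also forces three arguments to share a label.
There, however, these are an argument and its two defeaters inside a larger
framework, and no automorphism takes the first to the others. The equalities are
therefore obtained one at a time, and the complete labellings compatible with
them must then be identified. On $K_3$, both steps reduce to
equation~\eqref{eq:symmetry}. For even $n$, our proof of
Theorem~\ref{thm:triangle}(b) is essentially theirs, and the gain is only that it
shares its framework and its equation with part (a).
Table~\ref{tab:summary} compares the three proofs for tie-free profiles.

\begin{table}[htbp]
\centering
\footnotesize
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Proof} & \textbf{Arguments} & \textbf{Agents} &
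\textbf{Equal treatment of arguments} & \textbf{Supportiveness}\\
\hline
\cite[Theorem 4]{abtr} & 5 & $3\mid n$ & Weak Systematicity & used\\
\hline
Theorem~\ref{thm:triangle}(a) & 3 & $3\mid n$ &
Symmetry (Remark~\ref{rem:symmetry}) & used\\
\hline
Theorem~\ref{thm:all} & 7 & $n\geq3$ & Weak Systematicity & not used\\
\hline
\end{tabular}
\caption{What each proof uses in addition to \emph{No-Tie Universal Domain},
\emph{Anonymity} and \emph{Collective Rationality}.}\label{tab:summary}
\end{table}

Both of our tools are old. Equation~\eqref{eq:symmetry} is the usual obstruction
to anonymous, neutral and single-valued voting rules, treated by Moulin
\cite{moulin}. Awad et al.\ mention that result with the three labels in the role
of candidates, whereas we give that role to the arguments. The reduction to
scores in Theorem~\ref{thm:all} is the first step in the impossibility proof of
List and Pettit \cite{lp}, whose theorem likewise needs no unanimity postulate. A
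version of that step appears as \cite[Proposition~1]{abtr}. Far more general
dictatorship theorems are known for two-valued judgments \cite{dl,dh}. They are
stated for operators defined on all profiles, and we do not use them.

Within argumentation, Booth, Awad and Rahwan \cite{bar} prove a related
impossibility for methods that are defined on all frameworks at once, under an
independence postulate that links different frameworks. \emph{Symmetry} is the
one-framework case of their isomorphism postulate. Chen and Endriss \cite{ce}
study which properties of extensions are preserved by quota rules. Here, by
contrast, the operator is arbitrary and the framework is fixed before the number
of agents is chosen. We claim no novelty for the device of modelling an election
by mutually defeating arguments.

Finally, Caminada and Pigozzi \cite{cp} obtain coherent outcomes from operators
that do not treat each argument independently. Remark~\ref{rem:symmetry} marks a
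limit to this route. On $K_3$, with a number of agents divisible by three, every
anonymous, symmetric and collectively rational operator that handles all tie-free
profiles of complete labellings must sometimes give an argument a label that no
agent gave it.

\end{document}
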